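# Robust Set Reconciliation with a Constant Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In robust set reconciliation, Alice and Bob each hold $n$ points of the grid $[\Delta]^d$. After one short message from Alice, Bob tries to bring his points close to hers in earth mover's distance. His benchmark is the distance left by the best relocation of $k$ points. With communication near-linear in $k$, the known approximation ratios are $O(d)$, due to Chen, Konrad, Yi, Yu and Zhang, and $O(\log n)$, due to Mitzenmacher and Morgan.

We achieve the ratio $3+\varepsilon$ for every fixed $\varepsilon>0$, using shared randomness and succeeding with probability $0.9$. For the $\ell_1$ norm and $n\ge\log\Delta$, our algorithm runs in polynomial time and sends $O(k\min\{d\log n,\ d+\log^4n\}\log\Delta)$ bits. When $d\ge\log^4 n$ this is $O(kd\log\Delta)$, which is optimal even for data without noise. The upper bound extends to $\ell_2$ with $\log(d\Delta)$ in place of $\log\Delta$. If decoding time is unrestricted, the same ratio is possible in every finite metric space, with communication $k$ times a polylogarithm of $n$ and of the size and spread of the space.

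## 1. INTRODUCTION

Two replicas of a data set can be synchronized with communication proportional to the number of elements on which they disagree [11]. For numerical data this is often of little use, because rounding or measurement noise makes nearly all elements disagree. Chen et al. [3] introduced *robust set reconciliation* for this situation. The goal is to repair the few large discrepancies without paying for the many small ones.

### 1.1 Motivation

The existing guarantees deteriorate as the data grows. The algorithm of [3] may leave an error of $O(d)$ times the total noise, which is a weak promise for feature vectors with thousands of coordinates. Mitzenmacher and Morgan [14] replaced this factor by $O(\log n)$. We show that neither dependence is necessary.

The factor $d$ arises as follows. The algorithm of [3] compares the two sets on a randomly shifted grid and repairs every cell whose counts differ. A noisy pair that happens to straddle a cell boundary is repaired too, at a cost of up to one cell *diameter*. In $\ell_1$, however, neighboring cell centers are only one *side length* apart, which is $d$ times less. Bob can therefore use a matching between cells to decide which differences are worth repairing.

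### 1.2 Problem Definition

Let $[\Delta]=\{0,\dots,\Delta-1\}$, where $\Delta\ge2$ is a power of two. Alice and Bob hold multisets $S_A,S_B$ of $n$ points in $[\Delta]^d$, and both know an integer $1\le k<n$.

**Definition 1.** *$\mathrm{EMD}(X,Y)$ is the minimum cost of a perfect matching between two multisets of equal size, where each pair costs its distance. $\mathrm{EMD}_k(S_A,S_B)$ is the minimum cost of a matching with $n-k$ pairs.*

Equivalently, $\mathrm{EMD}_k$ is the smallest EMD that Bob can reach by relocating $k$ points.

**Definition 2.** *In robust set reconciliation, Alice sends one message and Bob outputs a multiset $S_B'=(S_B-S_B^-)\cup S_B^+$ of $n$ points. The output has approximation ratio $C$ if $\mathrm{EMD}(S_A,S_B')\le C\cdot\mathrm{EMD}_k(S_A,S_B)$.*

As in the algorithms of [3, 14], the inserted points $S_B^+$ need not belong to $S_A$. As in [14], the parties share random bits. For results on the grid we assume $n\ge\log\Delta$. The parameter $\varepsilon$ is fixed, and hidden constants may depend on it. Polynomial time means expected time polynomial in $n$, $d$ and $\log\Delta$.

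### 1.3 Our Contributions

The table compares our results with earlier ones. Each of our algorithms succeeds with probability at least $0.9$. The bound for [14] is the one that holds without prior knowledge of $\mathrm{EMD}_k$.

| | Norm | Ratio | Bits, up to a constant | Time |
|---|---|---|---|---|
| [3] | any $\ell_p$ | $O(d)$ | $k\log(n\Delta^d)\log\Delta$ | near-linear |
| [14] | $\ell_1,\ell_2$ | $O(\log n)$ | $kd\log(n\Delta)\log(nd\Delta)$ | polynomial |
| Theorem 3 | $\ell_1$ | $3+\varepsilon$ | $k\min\{d\log n,\,d+\log^4n\}\log\Delta$ | polynomial |
| Corollary 1 | $\ell_2$ | $3+\varepsilon$ | $k\min\{d\log n,\,d+\log^4n\}\log(d\Delta)$ | polynomial |
| Theorem 4 | any $\ell_p$ | $3+\varepsilon$ | $k\log^5(n\Delta^d)$ | unrestricted |

1. **A constant ratio.** For $\ell_1$ and $\ell_2$ we obtain the ratio $3+\varepsilon$ within the communication bound of [14]. For $\ell_1$ we also stay within the bound of [3] when $d=O(1)$, $n\le\Delta^{O(1)}$ or $d\ge\log^4n$. In the remaining cases we may exceed that bound by a factor $O(\log n)$.

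2. **Optimal communication in high dimension.** For $\ell_1$ and $d\ge\log^4n$, the message has $O(kd\log\Delta)$ bits, the cost of writing down $k$ points. This matches the lower bound for exact reconciliation. On the Hamming cube of such a dimension we get ratio $3+\varepsilon$ with $O(kd)$ bits, where [14] gets ratio $O(\log n)$ with $O(kd\log n\log(nd))$ bits.

3. **General metrics.** Mitzenmacher and Morgan ask what is possible without a limit on computation. We obtain the ratio $3+\varepsilon$ with $O(k\log^5(nN\Lambda))$ bits in every $N$-point metric whose nonzero distances lie in $[1,\Lambda]$.

Our results are theoretical. We do not match the near-linear running time of [3], and we do not know whether the constant 3 is optimal.

### 1.4 Related Work

The closest papers are [3] and [14]. From [3] we take the shifted quadtree, with an exact reconciliation sketch at every level. From [14] we take two ideas: hashing nearby points together while adding up their coordinates, and singling out those of Alice's points that are far from all of Bob's.

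The cascade of sketches in Section 2.2 adapts the technique of Mitzenmacher and Morgan for sets of sets and directories [12, 13]. The tables in Section 2.5 solve a version of Price's set query problem [15], using shrinking rounds in the style of Gilbert et al. [8]. That a random shift preserves $\ell_1$ distances in expectation is folklore.

Section 2.7 combines tree embeddings [6], the formula for EMD on a tree [2], and the minimum distance estimator of Yatracos [16]. Sampling the count differences in a tree has also been used to estimate EMD in streams [4].

Sparse recovery under EMD [9, 1] is a related problem. Its schemes take a nonnegative vector as input, whereas the difference of two point sets is signed.

## 2. THE ALGORITHM

Until Section 2.6, distances are measured in $\ell_1$. Assume that $1/\varepsilon\ge10$ is an integer, and set $T=20000/\varepsilon^3$. The algorithm has two more parameters, to be fixed later: a height $L$ with $\Delta\le2^L\le2d\Delta$, and a power of two $\kappa\le(nd)^{O(1)}$.

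### 2.1 Sketches for Sparse Differences

We use the standard algebraic method for exact reconciliation (see [11, 5]).

**Lemma 1.** *For positive integers $s,u,b$, there is a sketch of vectors in $\mathbb Z^u$ with $O(s\log(2ub))$ bits and the following property. If $v-v'$ has at most $s$ nonzero entries, all in $[-b,b]$, then $v-v'$ can be found from the two sketches in expected time polynomial in $s$ and $\log(2ub)$.*

PROOF. Take a prime $Q>\max\{u,2b\}$ with $Q=O(ub)$, and store $\sum_{i=1}^u v_i\,i^j \bmod Q$ for $0\le j<2s$. Any $2s$ columns of this Vandermonde matrix are independent, so $v-v'$ is determined. Reed–Solomon syndrome decoding finds it. □

We call $s$ the *capacity*. A multiset of keys is sketched through its vector of multiplicities.

### 2.2 The Encoding Algorithm

The parties draw independent uniform shifts $\xi^1,\dots,\xi^T\in[2^L]^d$. For each level $\ell\ge0$, define
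$$q^t_\ell(x)=\left\lfloor\frac{x+\xi^t}{2^\ell}\right\rfloor,\qquad \rho^t_\ell(x,y)=2^\ell\,\|q^t_\ell(x)-q^t_\ell(y)\|_1 .$$
The pseudometric $\rho^t_\ell$ is the distance between cell centers in the $t$-th quadtree.

The *label* of $x$ is $q_\ell(x)=(q^1_\ell(x),\dots,q^T_\ell(x))\in\mathbb Z^{Td}$. Its *parent* is $q_{\ell+1}(x)=\lfloor q_\ell(x)/2\rfloor$. Above level $L$ all labels are zero. Let $J_\ell$ be the set of coordinates of $q_\ell$ that are not constant on $[\Delta]^d$. Both parties know this set.

Each level has a pairwise independent fingerprint function $g$ with $\lambda=\Theta(\log(nd))$ output bits. For each $\ell=0,\dots,L$, Alice sends four items.

1. *Fingerprints.* A sketch of capacity $4\kappa k$ of the multiset $\{g(q_\ell(x)):x\in S_A\}$.
2. *Cascade.* For each $r=1,2,4,\dots,\kappa$, a sketch of capacity $3\kappa k/r$ of the keys $(g(a),\mathrm{sk}_r(a))$, where $a$ ranges over her distinct labels. Here $\mathrm{sk}_r(a)$ is the sketch of the vector $a\in\mathbb Z^{Td}$ with $s=b=r$.
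3. *Remaining labels.* A sketch of capacity $2k$ with one key for each distinct label $a$. The key consists of the rank of the parent of $a$ among her distinct labels of level $\ell+1$, together with the parities of $a$ on $J_\ell$.
4. *Checksum.* A $\lambda$-bit hash of her whole multiset of labels, using a fresh pairwise independent function.

### 2.3 The Decoding Algorithm

**Step 1: recover labels.** Bob accepts level $L+1$, where all labels are zero, and works downward.

At level $\ell$ he recovers Alice's fingerprints and their multiplicities from item 1. This identifies the labels that she shares with him.

Next he goes through $r=1,2,4,\dots,\kappa$. He removes the keys of the identified labels from the sketch for $r$, and decodes the remaining keys. For each such key $(g(a),\mathrm{sk}_r(a))$ and each $y\in S_B$, he tries to decode $a-q_\ell(y)$. If the resulting candidate for $a$ has fingerprint $g(a)$, he regards $a$ as identified.

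Finally he removes the identified labels from item 3 and decodes it. Each key that is left determines a label, since he knows the parents.

Bob accepts the level if the checksum agrees. He stops at the first level that he cannot complete and accept. Let $\ell^*$ be the lowest accepted level. If $\ell^*=0$, he knows $S_A$ and outputs an optimal solution.

**Step 2: choose what to repair.** For every $I\subseteq\{1,\dots,T\}$ of size $(1-\varepsilon)T$, Bob computes a cheapest matching of $n-k$ pairs between $S_A$ and $S_B$ under the cost $\sum_{t\in I}\rho^t_{\ell^*}$. This needs only Alice's labels. He keeps the set $I$ and matching $\pi$ of least cost. Let $U\subseteq S_A$ and $S_B^-\subseteq S_B$ be the points left unmatched. For the analysis, we fix any correspondence between Alice's points and the copies of their labels.

**Step 3: insert stand-ins.** For each $x\in U$, Bob puts a *stand-in* $\tilde x$ into $S_B^+$. For now, $\tilde x$ is any grid point with $q^1_{\ell^*}(\tilde x)=q^1_{\ell^*}(x)$.

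**Theorem 1.** *Encoding and decoding take polynomial time. The number of bits sent is*
$$O\Big(\kappa k\big(\log n+\log^2(2d\kappa)\big)L+k\sum_{\ell=0}^L|J_\ell|\Big).$$

PROOF. At each level, items 1 and 4 take $O(\kappa k\lambda)$ bits. The sketch for $r$ in item 2 takes $O((\kappa k/r)(\lambda+r\log(2d\kappa)))$ bits, and these sum to $O(\kappa k(\lambda+\log^2(2d\kappa)))$. Item 3 takes $O(k(\log n+|J_\ell|))$ bits. Step 1 makes polynomially many calls to Lemma 1. Step 2 solves at most $2^T=O(1)$ matching problems. □

### 2.4 Analysis

Write $\mathrm{OPT}=\mathrm{EMD}_k(S_A,S_B)$. Number Alice's points $x_i$ and Bob's points $y_i$ so that $\mathrm{OPT}=\sum_{i>k}\|x_i-y_i\|_1$. Then $S^*=\{x_1,\dots,x_k,y_{k+1},\dots,y_n\}$ is an optimal solution.

The plan is to show that both $S^*$ and Bob's solution are close to $S_A$ in a rounded metric, and hence close to each other. They differ in at most $2k$ points. So when we return to the true metric, we pay a rounding error at most $2k$ times, however many noisy pairs cross cell boundaries.

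**Lemma 2.** *Fix the shifts. With probability at least $0.99$, every accepted level is correct, and Bob accepts level $\ell$ whenever he has accepted level $\ell+1$ and*
$$\sum_{i>k}\|q_\ell(x_i)-q_\ell(y_i)\|_1\le\kappa k.\tag{1}$$

PROOF. At one level, consider the labels of both parties, together with all candidates obtainable from a label of Alice, a point of Bob and a value of $r$. These $O(n^2\log(2\kappa))$ vectors do not depend on $g$. Likewise, Bob's tentative multiset does not depend on that level's checksum function. Since $\log L=O(\log(nd))$, a suitable $\lambda$ ensures with probability $0.99$ that, at every level, $g$ is injective on these vectors and no wrong multiset passes the checksum.

Suppose (1) holds. The two fingerprint multisets differ in at most $2(k+\kappa k)\le4\kappa k$ entries, so item 1 decodes.

Call a label *$r$-close* if it is within $\ell_1$ distance $r$ of one of Bob's labels. By (1), at most $k+\kappa k/r$ of Alice's labels are not $r$-close. We claim that all $(r/2)$-close labels are identified before stage $r$. For $r=1$ these are the shared labels. If the claim holds for $r$, then at most $k+2\kappa k/r\le3\kappa k/r$ keys remain, so the sketch decodes. Lemma 1 then identifies every $r$-close label.

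After stage $\kappa$, at most $2k$ labels remain, and item 3 supplies them. All multiplicities are known from item 1. □

Let $Z^t_\ell=\sum_{i>k}\rho^t_\ell(x_i,y_i)$ be the rounded noise. Two difficulties arise in bounding it. The level $\ell^*$ depends on the shifts. Also, a single $Z^t_\ell$ need not be concentrated, because one boundary may separate many pairs. The next lemma handles both.

**Lemma 3.** *With probability at least $0.96$, both of the following hold.*

*(a) For all $\ell$, we have $Z^1_\ell\le100\,\mathrm{OPT}$ and $\sum_tZ^t_\ell\le100\,T\,\mathrm{OPT}$.*

*(b) There is a set $I^*$ of size $(1-\varepsilon)T$ such that $\sum_{t\in I^*}Z^t_\ell\le(1+\varepsilon)T\,\mathrm{OPT}$ for all $\ell$.*

PROOF. We may assume $\mathrm{OPT}>0$ and $\ell\le L$. Reveal the bits of the shifts starting from the least significant. The lowest $\ell$ bits determine $Z^t_\ell$.

Suppose two labels differ by $c\ge0$ in some coordinate at level $\ell<L$. The next bit of the shift makes their parents differ by $\lfloor c/2\rfloor$ or $\lceil c/2\rceil$, with equal probability. Hence $Z^t_0,\dots,Z^t_L$ is a nonnegative martingale with $Z^t_0=\mathrm{OPT}$ and $Z^t_{\ell+1}\le2Z^t_\ell$. By the maximal inequality for nonnegative martingales, each part of (a) fails with probability at most $0.01$.

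Let $\theta=100/\varepsilon$, and stop each martingale when it first exceeds $\theta\,\mathrm{OPT}$. Each is stopped with probability at most $1/\theta$. So more than $\varepsilon T$ of them are stopped with probability at most $0.01$.

The stopped martingales are independent, have mean $\mathrm{OPT}$, and lie in $[0,2\theta\,\mathrm{OPT}]$. Their sum therefore has final variance at most $2\theta T\,\mathrm{OPT}^2$. By Kolmogorov's inequality for martingales, the sum ever exceeds $(1+\varepsilon)T\,\mathrm{OPT}$ with probability at most $2\theta/(\varepsilon^2T)=0.01$. Choose $I^*$ among the indices that were never stopped. □

From now on, assume the events of Lemmas 2 and 3. Assume also that $\ell^*\ge1$, since otherwise the output is optimal. Put $w=2^{\ell^*}$. Condition (1) fails at level $\ell^*-1$, so Lemma 3(a) gives
$$w<\frac{200\,T\,\mathrm{OPT}}{\kappa k}.\tag{2}$$

Say that the shifts have *slack* $\beta$ if
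$$\|x-y\|_1\le(1+\varepsilon)\rho^t_\ell(x,y)+\beta2^\ell\qquad\text{for all }t,\ \ell\text{ and }x,y\in S_A\cup S_B.\tag{3}$$
They always have slack $d$, since rounding loses less than $2^\ell$ in each coordinate. We write $\mathrm{EMD}_\rho$ for the EMD under a pseudometric $\rho$.

**Lemma 4.** *Suppose the shifts have slack $\beta$, and let $\rho=\rho^t_{\ell^*}$. For multisets $X,Y$ of input points with $|X|=|Y|$,*
$$\mathrm{EMD}(X,Y)\le(1+\varepsilon)\,\mathrm{EMD}_\rho(X,Y)+\beta w\,|X-Y|.$$

PROOF. Replacing two pairs $(x,z),(z,y)$ by $(z,z),(x,y)$ does not increase the $\rho$-cost. So some $\rho$-optimal matching pairs all common points with themselves. Apply (3) to its other $|X-Y|$ pairs. □

**Lemma 5.** *Suppose the shifts have slack $\beta$, and let $S^\circ=(S_B-S_B^-)\cup U$. Then*
$$\mathrm{EMD}(S_A,S^\circ)\le(3+12\varepsilon)\,\mathrm{OPT}+2k\beta w.$$

PROOF. Let $c^t$ be the cost of $\pi$ under $\rho^t_{\ell^*}$. Bob could have chosen $I^*$ and the pairs $(x_i,y_i)$ with $i>k$. Hence $\sum_{t\in I}c^t\le(1+\varepsilon)T\,\mathrm{OPT}$. Since $|I\cap I^*|\ge(1-2\varepsilon)T$, some $t\in I\cap I^*$ satisfies
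$$Z^t_{\ell^*}+c^t\le\frac{2(1+\varepsilon)}{1-2\varepsilon}\,\mathrm{OPT}.$$
For $\rho=\rho^t_{\ell^*}$, the triangle inequality through $S_A$ gives $\mathrm{EMD}_\rho(S^*,S^\circ)\le Z^t_{\ell^*}+c^t$.

Both $S^*$ and $S^\circ$ arise from $S_B$ by relocating $k$ points, so $|S^*-S^\circ|\le2k$. For $\varepsilon\le1/10$ we have $(1+\varepsilon)^2/(1-2\varepsilon)\le1+6\varepsilon$. Lemma 4 therefore gives
$$\mathrm{EMD}(S^*,S^\circ)\le(2+12\varepsilon)\,\mathrm{OPT}+2k\beta w.$$
Adding $\mathrm{EMD}(S_A,S^*)\le\mathrm{OPT}$ completes the proof. □

Replacing the points of $U$ by their stand-ins, we obtain
$$\mathrm{EMD}(S_A,S_B')\le(3+12\varepsilon)\,\mathrm{OPT}+2k\beta w+\sum_{x\in U}\|x-\tilde x\|_1.\tag{4}$$
Now take $L=\log\Delta$ and $\beta=d$, and let $\kappa$ be the least power of two that is at least $200Td/\varepsilon$. Each stand-in has error at most $dw$, and (2) gives $kdw\le\varepsilon\,\mathrm{OPT}$. Together with Theorem 1, this proves the following.

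**Theorem 2.** *Under $\ell_1$, the algorithm sends $O(kd(\log n+\log^2d)\log\Delta)$ bits and achieves the ratio $3+15\varepsilon$ with probability at least $0.95$.*

### 2.5 When the Dimension is Large

We now use much coarser cells, so that fewer noisy pairs are separated. Concentration across the coordinates keeps Step 2 accurate. Set
$$L=\lceil\log(d\Delta)\rceil,\qquad\beta=\lceil8\varepsilon^{-2}\ln(400Tn^2)\rceil,\qquad h=\lceil\tfrac18\log(2d)\rceil,$$
and let $\kappa$ be the least power of two that is at least $200\,T\,2^h\beta^2/\varepsilon$.

**Lemma 6.** *The shifts have slack $\beta$ with probability at least $0.99$.*

PROOF. Fix $t,x,y$, and let $\mu=\|x-y\|_1/2^\ell$. Inequality (3) is trivial if $\mu\le\beta$, which covers all $\ell>L$.

Otherwise $\rho^t_\ell(x,y)/2^\ell$ has mean $\mu$. It is a sum of independent terms, one per coordinate, each a nonnegative integer constant plus a Bernoulli variable. By the Chernoff bound, it is below $\mu/(1+\varepsilon)$ with probability at most $e^{-\varepsilon^2\mu/8}$.

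The value of $\mu$ doubles from each level to the one below. So these probabilities sum to at most $2e^{-\varepsilon^2\beta/8}$. Take a union bound over the $T$ shifts and at most $2n^2$ pairs. □

The remaining problem is Step 3. Input points in one cell are now close to each other, but an arbitrary grid point of that cell may be far from them. Bob needs better stand-ins, although Alice does not know which points he will choose.

**Additional encoding.** Let $k'=k+k/\varepsilon$ and $\eta=\varepsilon/100$. For each level $m\le L$ that is a multiple of $h$, Alice proceeds as follows.

She partitions $S_A$ into *groups* according to $q^1_m$, and computes the coordinatewise lower median $\mathrm{med}(G)$ of each group $G$. For each round $s=0,\dots,\lceil\log k'\rceil$, she hashes the groups by their $q^1_m$ values into
$$M_s=\lceil k'/(\eta2^s)\rceil$$
buckets, using a fresh pairwise independent function. For each bucket she sends the sum of its medians. Each coordinate of the sum is reduced modulo $P=2\min\{2^m,\Delta\}$ and then rounded down to a multiple of $\lceil2^m/d\rceil$.

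The rounding changes a bucket by at most $2^m$ in $\ell_1$. Each coordinate takes at most $2\min\{d,\Delta\}$ values. There are $O(k)$ buckets per level, and $O(1+\log\Delta/\log(2d))$ levels are used. So these tables take $O(kd\log\Delta)$ bits in total.

**The new Step 3.** Bob takes the least multiple $m$ of $h$ with $2^m\ge\beta w$. For the analysis, put $\delta=\varepsilon\,\mathrm{OPT}/k$. By (2),
$$\beta w\le2^m<2^h\beta w\le\delta/\beta.\tag{5}$$
If $m>L$, the whole grid has diameter at most $\delta$, and Bob uses arbitrary stand-ins. So assume $m\le L$.

Bob can compute the groups from Alice's labels. By (3) and (5), each group has diameter at most $\delta$. Write $\rho=\rho^1_{\ell^*}$ and $\rho'=\rho^1_m$.

Call the $k'$ points of $S_A$ with the largest $\rho$-distance to $S_B$ *far*. If $n\le k'$, all points are far. A group is *isolated* if all its points are far, and *anchored* otherwise. For an anchored group $G$, Bob picks a point of $G$ that is not far, and lets the *anchor* $a_G$ be its $\rho$-nearest neighbor in $S_B$.

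He computes an estimate $v_G$ of every median, modulo $P$, as follows.

1. He finds a matching $\pi'$ of $n-k$ pairs with least cost under $\rho+\rho'$. For an anchored group $G$, he takes the $\pi'$-partners of its points and pads them with copies of $a_G$ to size $|G|$. The median of this multiset is $v_G$.
2. He goes through the rounds of the tables for level $m$. A group is *pending* if it has no estimate at the start of the round. If a bucket contains exactly one pending group $G$, he sets $v_G$ to the bucket's value minus the estimates of its other groups.

For an integer vector $v$, let $|v|_P$ be its $\ell_1$ distance to $P\mathbb Z^d$. The stand-in for a point of an anchored group $G$ is $a_G$. The stand-in for a point of an isolated group $G$ is the grid point $z$ in the level-$m$ cell of $G$ that minimizes $|z-v_G|_P$. It can be found one coordinate at a time.

Write $e_G=|v_G-\mathrm{med}(G)|_P$. In the next two lemmas we also assume the event of Lemma 6.

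**Lemma 7.** *Every point of an anchored group $G$ is within $112\delta$ of $a_G$. Moreover, $\sum_{G\text{ anchored}}e_G\le700\,\mathrm{OPT}$.*

PROOF. Suppose some point is not far. At least $k/\varepsilon$ far points have index $i>k$, and by Lemma 3(a) their $\rho$-distances to $S_B$ sum to at most $100\,\mathrm{OPT}$. So a point that is not far has $\rho$-distance at most $100\delta$ to $S_B$. By (3) and (5), its true distance to its $\rho$-nearest neighbor is at most $111\delta$. Adding the diameter of the group proves the first claim.

For an anchored group $G$, let $G'$ consist of its points that are matched by $\pi'$, and let $Y_G$ be their partners. Obtain $X_G$ from $G'$ by replacing each $x_i$ with $i>k$ by $y_i$.

In each coordinate, a median moves by at most the total movement of the points. So the medians of two multisets of equal size differ by at most their EMD, and
$$e_G\le112\delta\,|G-G'|+\mathrm{EMD}(G',X_G)+\mathrm{EMD}(X_G,Y_G).$$
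Summed over $G$, the first term is at most $112\delta k\le12\,\mathrm{OPT}$, and the second is at most $\mathrm{OPT}$.

We bound the third term with Lemma 4. By Lemma 3(a), the $(\rho+\rho')$-cost of $\pi'$ is at most $200\,\mathrm{OPT}$. The triangle inequality through $G'$ then gives
$$\sum_G\mathrm{EMD}_\rho(X_G,Y_G)\le300\,\mathrm{OPT}.$$

Next consider $x_i\in G'$. The element it contributes to $X_G$ is $y_i$, and this same element lies in $Y_G$, unless one of the following holds:

- $i\le k$;
- $y_i$ is unmatched by $\pi'$;
- $i>k$ and $q^1_m(x_i)\ne q^1_m(y_i)$;
- $y_i$ and its $\pi'$-partner have different values of $q^1_m$.

A pair with different values of $q^1_m$ has $\rho'$-cost at least $2^m$. Counting the four cases gives
$$\sum_G|X_G-Y_G|\le2k+300\,\mathrm{OPT}/2^m.$$
Since $\beta w\le2^m$, Lemma 4 bounds the sum of the third terms by $330\,\mathrm{OPT}+2k2^m+300\,\mathrm{OPT}\le631\,\mathrm{OPT}$. □

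Bob can thus cancel all anchored groups from the tables with total error $O(\mathrm{OPT})$. Only a small fraction of this error reaches the isolated groups.

**Lemma 8.** *With probability at least $0.98$ over the hash functions of the tables, every group receives an estimate and $\sum_{x\in U}\|x-\tilde x\|_1\le5000\,\varepsilon\,\mathrm{OPT}$.*

PROOF. Let $N_s$ be the total size of the groups pending in round $s$, so $N_0\le k'$. Call round $s$ *regular* if $N_j\le k'/4^j$ for all $j\le s$. This depends only on earlier rounds.

In a regular round, a pending group shares its bucket with another pending group with probability at most $N_s/M_s\le\eta2^{-s}$. By Markov's inequality, $N_{s+1}>k'/4^{s+1}$ has conditional probability at most $4\eta2^{-s}$. So, except with probability $8\eta<0.01$, all rounds are regular and no group is pending after the last one.

Let $\Psi_s$ be the sum of $e_G$ over anchored groups, plus the sum of $|G|e_G$ over isolated groups estimated before round $s$. Freeze $\Psi$ at the first irregular round.

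If $G$ is estimated in round $s$, then $e_G$ is at most $2^m$ plus the errors of the previously estimated groups in its bucket. For each pending $G$, this upper bound has conditional expectation at most $2^m+\Psi_s/M_s$. Hence
$$\mathbb E[\Psi_{s+1}\mid\text{earlier rounds}]\le(1+\eta2^{-s})\Psi_s+k'4^{-s}2^m.$$
Iterating gives $\mathbb E\Psi_{\rm end}\le e^{2\eta}(\Psi_0+\frac43k'2^m)$. By Lemma 7 and (5),
$$\mathbb E[\Psi_{\rm end}-\Psi_0]\le3\eta\Psi_0+2k'2^m\le21\varepsilon\,\mathrm{OPT}+4\,\mathrm{OPT}/\beta\le22\varepsilon\,\mathrm{OPT}.$$
So, except with a further probability $0.01$, we have $\sum_{G\text{ isolated}}|G|e_G\le2200\,\varepsilon\,\mathrm{OPT}$.

It remains to turn the estimates into stand-ins. Two grid points of one level-$m$ cell differ by less than $P/2$ in each coordinate, so $|\cdot|_P$ gives their true distance. The stand-in for an isolated group $G$ is therefore within $2e_G$ of $\mathrm{med}(G)$.

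The median minimizes the sum of distances to $G$. So it is within $\delta$ of some point of $G$, and within $2\delta$ of all of them. With the first claim of Lemma 7, the total error is at most $112\delta k+4400\,\varepsilon\,\mathrm{OPT}\le5000\,\varepsilon\,\mathrm{OPT}$. □

**Theorem 3.** *Fix $\varepsilon>0$, and let $n\ge\log\Delta$. Under $\ell_1$, there is a polynomial-time one-way algorithm with shared randomness that sends*
$$O\big(k\min\{d\log n,\ d+\log^4n\}\log\Delta\big)$$
*bits and, with probability at least $0.9$, outputs $S_B'$ with*
$$\mathrm{EMD}(S_A,S_B')\le(3+\varepsilon)\,\mathrm{EMD}_k(S_A,S_B).$$

PROOF. If $d\le\log^3n$, then $\log^2d=O(\log n)$ and $d\log n\le\log^4n$. In this case Theorem 2 suffices, after rescaling $\varepsilon$.

Otherwise $d+\log^4n=O(d\log n)$, and we use the algorithm of this subsection. By (4), (5) and Lemma 8, its ratio is at most $3+5014\varepsilon$. Again we rescale $\varepsilon$.

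We now count bits using Theorem 1. A coordinate belongs to $J_\ell$ with probability at most $\min\{1,\Delta/2^\ell\}$. Hence $\mathbb E\sum_\ell|J_\ell|\le Td(\log\Delta+2)$. The parties abort if the sum exceeds 100 times this bound, which has probability at most $0.01$.

We have $\kappa=O(d^{1/8}\log^2n)$ and $L=O(\log(2d)\log\Delta)$. So the other term of Theorem 1 is
$$O\big(kd^{1/8}\log^3(2d)\log^3n\log\Delta\big)=O\big(kd^{1/4}\log^3n\log\Delta\big).$$
Young's inequality gives $d^{1/4}\log^3n\le d+\log^4n$. The tables add $O(kd\log\Delta)$ bits.

The failure probabilities of Lemmas 2, 3, 6 and 8 and of the abort rule sum to at most $0.09$. □

**Remark.** We can also keep to the communication bound of [3] for all $d$, at some cost in the ratio. For $d\ge\log^4n$, Theorem 3 already does so. For smaller $d$, use the original Step 3 with $L=\log\Delta$ and $\kappa=\Theta(\min\{d,\,1+d\log\Delta/\log n\})$. Theorem 1 gives $O(k\log(n\Delta^d)\log\Delta)$ bits. By (2) and (4), the ratio is $O(1+d/\kappa)=O(\min\{d,\,1+\log n/\log\Delta\})$.

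### 2.6 Other Norms

For fixed $1<p\le2$ and $\varepsilon>0$, there is a linear map $\Phi:\mathbb R^d\to\mathbb R^{d'}$ with $d'=O(d)$ such that $\|v\|_p\le\|\Phi v\|_1\le(1+\varepsilon)\|v\|_p$ for all $v$. This is due to [7] for $p=2$ and to [10] for $p<2$. For $p=2$, a scaled Gaussian matrix works with probability $0.999$, which fits within the error budget above. For $p<2$ we assume that $\Phi$ is supplied in advance. It does not depend on the input.

**Corollary 1.** *Theorem 3 holds under $\ell_2$, with $\log(d\Delta)$ in place of $\log\Delta$ in the message length. Given $\Phi$, the same is true for each fixed $1<p<2$. For $2<p\le\infty$, this communication gives the ratio $(3+\varepsilon)d^{1/2-1/p}$ in polynomial time.*

PROOF. Round the entries of $\Phi$ to multiples of $\varepsilon/(dd')$. This changes $\|\Phi v\|_1$ by at most $\varepsilon\|v\|_p$. After scaling and translation, the image of the grid lies in $[\Delta']^{d'}$ with $\Delta'=O(d^3\Delta)$. Run the $\ell_1$ algorithm there. The assumption $n\ge\log\Delta$ was used only to get $\log L=O(\log(nd))$, which still holds.

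For each stand-in $\tilde x$, Bob uses linear programming to find $z\in[0,\Delta-1]^d$ minimizing $\|\Phi z-\tilde x\|_1$. If $x$ is the corresponding point of Alice, then $\|\Phi(z-x)\|_1\le2\|\Phi x-\tilde x\|_1$. He rounds $z$ to the nearest grid point, which at most doubles its error in each coordinate.

Thus the stand-in term of (4) grows by an absolute constant factor, and the other terms grow by a factor $1+O(\varepsilon)$. Rescaling $\varepsilon$ proves the claim for $p\le2$. For $p>2$, apply the $\ell_2$ result and use $\|v\|_p\le\|v\|_2\le d^{1/2-1/p}\|v\|_p$. □

### 2.7 General Metric Spaces

Now let the points come from an $N$-point metric space known to both parties, with nonzero distances in $[1,\Lambda]$. Define $\mathrm{OPT}$ and $S^*$ as before. We use a tree embedding only to decide what to sample. Its distortion then affects the message length but not the ratio.

**Candidates and tests.** Let $\mathcal C$ be the family of multisets obtained from $S_B$ by relocating at most $k$ points. Then $S^*\in\mathcal C$ and $|\mathcal C|\le N^{2k}$.

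Write $f(S)=\sum_{x\in S}f(x)$. By Kantorovich duality, each ordered pair $S,S'\in\mathcal C$ has a 1-Lipschitz function $f$ with $f(S)-f(S')=\mathrm{EMD}(S,S')$. Fix one for each pair. This gives a family $\mathcal F$ of at most $N^{4k}$ functions.

Suppose Bob has estimates $\hat f$ with $|\hat f-f(S_A)|\le\varepsilon\,\mathrm{OPT}$ for all $f\in\mathcal F$. He outputs the $S_B'\in\mathcal C$ that minimizes $\max_{f\in\mathcal F}|f(S_B')-\hat f|$. For $S^*$ this maximum is at most $(1+\varepsilon)\mathrm{OPT}$. The test function for the pair $(S_B',S^*)$ then gives $\mathrm{EMD}(S_B',S^*)\le2(1+\varepsilon)\mathrm{OPT}$, so
$$\mathrm{EMD}(S_A,S_B')\le(3+2\varepsilon)\,\mathrm{OPT}.\tag{6}$$
It remains to produce the estimates.

**Tokens.** By [6], there is a random rooted tree whose leaves are the $N$ points, whose path metric dominates the given metric, and whose expected stretch on each pair is $O(\log N)$. It can be taken to have fewer than $2N$ edges, each of length $w_e\ge1$.

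The *tokens* of a multiset $S$ are the pairs $(e,i)$ with $i\ge1$ such that at least $i$ points of $S$ lie below the edge $e$. Denote this set by $K(S)$, and give the token $(e,i)$ weight $w_e$.

The weight of the symmetric difference $K(S_A)\oplus K(S^*)$ is at most the tree cost of any perfect matching between $S_A$ and $S^*$. So with probability $0.99$ it is at most $\Gamma\cdot\mathrm{OPT}$, for some $1\le\Gamma=O(\log N)$. Fix such a tree.

Extend each $f\in\mathcal F$ to a 1-Lipschitz function on the tree. Let $\nabla f(e)$ be its value at the lower end of $e$ minus its value at the upper end. Then $|\nabla f(e)|\le w_e$, and
$$f(S)=n\,f(\text{root})+\sum_{(e,i)\in K(S)}\nabla f(e).\tag{7}$$

**Encoding and decoding.** Set
$$H=\lceil\log(\Gamma n\Lambda)\rceil,\qquad u=\lceil\ln(400(H+1)N^{6k})\rceil,\qquad s=\lceil256\,\Gamma^2u/\varepsilon^2\rceil.$$
For each scale $\tau=1,2,4,\dots,2^H$, the shared random bits select every possible token $(e,i)$ independently with probability $p_e=\min\{1,w_e/\tau\}$. Let $K_\tau(S)$ be the selected tokens of $S$. For each $\tau$, Alice sends a pairwise independent hash of $K_\tau(S_A)$ with $O(s\log(nN))$ bits.

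At each scale, Bob lists all token sets that differ in at most $s$ tokens from $K_\tau(S)$ for some $S\in\mathcal C$. There are at most $N^{2k}(2Nn+1)^s$ of them. With probability $0.99$, no wrong set on any list has Alice's hash value.

Bob takes the smallest $\tau$ with a match. He thereby learns $K_\tau(S_A)$ and a candidate $S$ with $|K_\tau(S_A)\oplus K_\tau(S)|\le s$. He sets
$$\hat f=f(S)+\sum_{(e,i)\in K_\tau(S_A)}\frac{\nabla f(e)}{p_e}-\sum_{(e,i)\in K_\tau(S)}\frac{\nabla f(e)}{p_e}.\tag{8}$$

**Theorem 4.** *Fix $\varepsilon>0$. In every $N$-point metric space with nonzero distances in $[1,\Lambda]$, there is a one-way protocol with shared randomness that sends $O(k\log^5(nN\Lambda))$ bits and achieves the ratio $3+\varepsilon$ with probability at least $0.9$. Its decoding time is unrestricted.*

PROOF. The message has $O((H+1)s\log(nN))=O(k\log^5(nN\Lambda))$ bits.

Fix any scale $\tau$ and any $S\in\mathcal C$. Let $Y=|K_\tau(S_A)\oplus K_\tau(S)|$ and $\mu=\mathbb EY$. We use three tail bounds.

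- If $\mu>2s$, the Chernoff bound gives $\Pr[Y\le s]\le e^{-s/4}\le e^{-u}$.
- If $\mu\le s/2$, it gives $\Pr[Y>s]\le e^{-s/6}\le e^{-u}$.
- Suppose $\mu\le2s$, and fix $f$. By (7), expression (8) has mean $f(S_A)$. Only tokens of $K(S_A)\oplus K(S)$ with $p_e<1$ contribute randomness. Their centered contributions are independent, are bounded by $\tau$ in absolute value, and have total variance at most $\tau^2\mu$. Bernstein's inequality gives $\Pr[\,|\hat f-f(S_A)|>4\tau\sqrt{su}\,]\le2e^{-u}$.

By a union bound, with probability $0.99$ none of these events occurs for any $\tau$, $S$ and $f$. The pair $(\tau,S)$ chosen by Bob has $Y\le s$, and hence $\mu\le2s$. So all his estimates have error at most $4\tau\sqrt{su}$.

Let $\tau_0$ be the least scale that is at least $2\Gamma\,\mathrm{OPT}/s$. It exists because $\mathrm{OPT}\le n\Lambda$. At this scale $S^*$ has $\mu\le s/2$, so Bob finds a match. Hence $\tau\le\tau_0$.

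If $\tau=1$, every token is selected and the estimates are exact. Otherwise $\tau\le\tau_0<4\Gamma\,\mathrm{OPT}/s$, and the error is at most $16\Gamma\sqrt{u/s}\cdot\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}$. Now apply (6) and rescale $\varepsilon$. The total failure probability is at most $0.03$. □

## 3. THE LOWER BOUND

Chen et al. [3] observe that robust reconciliation is at least as hard as exact reconciliation. We recall the counting argument, because Theorem 3 meets this bound.

Suppose $k\le\Delta^{d/2}$. Give Bob $n$ copies of the origin. Give Alice $n-k$ copies of the origin together with an arbitrary $k$-subset of the grid. Then $\mathrm{EMD}_k=0$, so any finite ratio forces Bob to output $S_A$ exactly.

Alice has $\binom{\Delta^d}{k}\ge\Delta^{dk/2}$ possible inputs. If a protocol succeeds with probability at least $1/2$, then some fixed choice of its random bits succeeds on half of these inputs. Those inputs need distinct messages, so some message has at least $\frac12kd\log\Delta-O(1)$ bits.

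The condition $k\le\Delta^{d/2}$ holds whenever $k<n$ and $d\ge\log^4n$. This gives the following.

**Corollary 2.** *Let $C>3$ be a constant, and suppose $n\ge\log\Delta$ and $d\ge\log^4n$. With shared randomness and success probability $0.9$, the one-way communication complexity of robust set reconciliation with ratio $C$ under $\ell_1$ is $\Theta(kd\log\Delta)$.*

The stronger bound $\Omega(k\log(\Delta^d/k)\log\Delta)$ of [3] is stated without a condition on $n$. Its hard instances place input points at every one of a large collection of centers, so $n$ must be at least the number of centers. Corollary 2 shows that the additional factor $\log\Delta$ disappears when $d\ge\log^4n$.
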